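# Fusion of Compressed Sensing Algorithms Beyond the Strong Threshold of Basis Pursuit for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strong threshold of basis pursuit (BP) for a sensing matrix is the largest $K$ such that $\ell_1$ minimization recovers every $K$-sparse vector. We show that, for Gaussian matrices, this threshold can be exceeded in polynomial time at every fixed undersampling ratio $\delta\in(0,1)$. Let $\mathbf A$ be an i.i.d. Gaussian matrix of size $\lfloor\delta N\rfloor\times N$, with exact strong threshold $K_{\rm BP}(\mathbf A)$. We fuse a number of elementary algorithms that depends only on $\delta$. With probability exponentially close to one as $N\to\infty$, the fused algorithm stably recovers all vectors with at most $K_{\rm BP}(\mathbf A)+\varepsilon N$ nonzero entries. Here $\varepsilon=\varepsilon(\delta)>0$ is a small constant that we do not compute. Supports, signs and amplitudes are arbitrary and may depend on $\mathbf A$. The proof does not use the value of the threshold. It rests on a change-of-measure argument that constrains every null vector at which BP is close to failing. For $\delta$ sufficiently close to one, a variant recovers all $0.26N$-sparse vectors, whereas $K_{\rm BP}(\mathbf A)\le 0.24N$.**

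***Index Terms*—Compressed sensing, Data fusion, Strong threshold, Null space property, Spectral methods.**

## I. Introduction

Compressed sensing (CS) seeks a sparse vector $\mathbf x\in\mathbb R^N$ from $m<N$ measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e$. Its benchmark decoder is basis pursuit (BP),

$$\min\|\mathbf z\|_1\quad\text{subject to }\mathbf A\mathbf z=\mathbf y. \tag{1}$$

Cheaper alternatives include iterative hard thresholding (IHT) [1] and hard thresholding pursuit (HTP) [2].

Different algorithms fail on different signals, which has motivated schemes that run several of them and fuse the results [3], [4]. Bapat and Chakraborty [5] combine the estimates of any number of participants with random convex weights and feed the result back. In their experiments, the combination recovers signals that are too dense for each participant. Their theorem applies to all $K$-sparse signals, but it requires every participant to contract the error on its own. It therefore leaves open whether fusion can guarantee more than the available algorithms do.

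The natural test is the *strong threshold* $K_{\rm BP}(\mathbf A)$, the largest $K$ such that every $K$-sparse $\mathbf x$ is the unique solution of (1) with $\mathbf y=\mathbf A\mathbf x$. BP succeeds whenever the restricted isometry constant of order $3K$ is below $\sqrt{2/3}$ [6], so guarantees such as those in [1], [2] never pass $K_{\rm BP}$. For Gaussian matrices with $m$ proportional to $N$, lower bounds on $K_{\rm BP}$ were obtained by Donoho and Tanner [7], [8] and by Stojnic [9].

Reweighted $\ell_1$ minimization [10] and Bayesian message passing [11] can outperform BP on typical signals with suitable amplitude distributions. These are statements about the *weak* threshold. Global $\ell_p$ minimization with $p<1$ can have a larger strong threshold [12], but no polynomial-time algorithm for it is known. Khajehnejad, Xu, Avestimehr and Hassibi [10] noted in 2010 that it was unknown whether any polynomial-time algorithm has a better strong threshold than BP. We answer this question for Gaussian matrices at every fixed undersampling ratio.

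**Main Contributions:** Let $\mathbf A$ have i.i.d. $\mathcal N(0,1/m)$ entries, where $m=\lfloor\delta N\rfloor$ and $\delta\in(0,1)$ is fixed. We construct a deterministic fusion algorithm whose iterates satisfy

$$\|\mathbf x^n-\mathbf x\|_2\le 2^{-n}\|\mathbf x\|_2+C\|\mathbf e\|_2\qquad\text{whenever }\|\mathbf x\|_0\le K_{\rm BP}(\mathbf A)+\varepsilon N. \tag{2}$$

For large $N$, this holds with probability at least $1-e^{-cN}$, simultaneously for all such $\mathbf x$ and all $\mathbf e$ (Theorem 4.1). The constants $\varepsilon,c,C>0$ depend only on $\delta$. The comparison is with the exact threshold of the given matrix, so no sharper analysis of BP can remove the gain. Theorem 5.1 gives an explicit gain for $\delta$ close to one.

In contrast to [5], no participant is required to contract everywhere. We prove that at each point *some* participant contracts. The reason is as follows.

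1. If the sign-based participants make no progress, the error is a null vector at which BP is close to failing. It is also small, on average, wherever the current estimate is small.
2. Every such null vector has more than $N-m$ small entries and a bounded truncated third moment. This is the main step.
3. Only a bounded number of directions in the null space can be that small on a prescribed set. The spectral participants compute them.

The spectral participants resemble the null initialization [13] and other weighted spectral estimators [14] in phase retrieval. The second step follows the pattern of a Peierls argument: bad matrices are mapped to much more probable ones, and the preimages are counted.

## II. Notations

Vectors and matrices are written in bold. The complement of an index set $S$ is $\overline S$. We write $\mathbf z_S$ for the restriction of $\mathbf z$ to $S$, padded with zeros when needed, and $\mathbf G_S$ for the *rows* of $\mathbf G$ in $S$. The operator $H_k$ keeps the $k$ entries of largest magnitude, and $\sigma_k(\mathbf z)=\|\mathbf z-H_k(\mathbf z)\|_2$. We set $\operatorname{sgn}(0)=0$. The spectral norm, least singular value and pseudoinverse are denoted by $\|\cdot\|$, $s_{\min}(\cdot)$ and $(\cdot)^\dagger$.

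Throughout, $m=\lfloor\delta N\rfloor$, $d=N-m$, and $N$ is large, so that $m\ge\delta N/2$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for all large $N$, with $c>0$ independent of $N$.

The orthogonal projector onto $\ker\mathbf A$ is $\mathbf\Pi$. Since $\ker\mathbf A$ is a uniformly random subspace, in the analysis we take it to be the range of an $N\times d$ matrix $\mathbf G$ with i.i.d. $\mathcal N(0,1)$ entries. Define

$$F_K(\mathbf h)=\max_{|S|\le K}\big(\|\mathbf h_S\|_1-\|\mathbf h_{\overline S}\|_1\big).$$

This function is even and is $1$-Lipschitz in the $\ell_1$ norm. By the null space property [15], $K_{\rm BP}(\mathbf A)$ is the largest $K$ such that $F_K<0$ on $\ker\mathbf A\setminus\{\mathbf 0\}$.

## III. Proposed Fusion Algorithm

The algorithm has integer parameters $M,r,T$ and positive parameters $\gamma,\beta_1,\dots,\beta_M$. They depend only on $\delta$ and are fixed in Section IV. Put $\bar K=\lfloor0.4m\rfloor$ and $\sigma=\sigma_{\bar K}$.

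Given an estimate $\mathbf z$, sort its entries by magnitude. Let $R$ index the $d$ smallest entries and let $J_k\supset R$ index the $d+\lceil\beta_kN\rceil$ smallest. We use two kinds of directions.

- *Sign directions:* the vectors $N^{-1/2}\,\mathbf\Pi\operatorname{sgn}(\mathbf z_{\overline J})$ for $J\in\{\emptyset,R,J_1,\dots,J_M\}$.
- *Spectral directions:* for each $k$, orthonormal eigenvectors for the $r$ smallest eigenvalues of the quadratic form
$$\mathbf v\mapsto\beta_k^{-1}\|\mathbf v_R\|_2^2+\|\mathbf v_{J_k\setminus R}\|_2^2\qquad\text{on }\ker\mathbf A. \tag{3}$$

Each direction $\boldsymbol\phi$ lies in $\ker\mathbf A$ and has norm at most one. It defines two participants, $\mathbf z\mapsto\mathbf z\pm\gamma\sigma(\mathbf z)\boldsymbol\phi$. One further participant leaves $\mathbf z$ unchanged. We call these maps $Algo_1,\dots,Algo_L$. The choice $J=\emptyset$ gives a projected subgradient step for (1).

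The score $\sigma$ measures the error only up to a constant factor. The fusion rule in Table 1 therefore looks $T$ steps ahead before selecting an estimate and feeding it back.

**Table 1: Proposed Fusion Algorithm**

> **Input:** $\mathbf A$, $\mathbf y$. Set $\mathbf x^0=\mathbf A^\dagger\mathbf y$.
>
> For $n=0,1,2,\dots$
> - Compute $Algo_{i_T}\circ\cdots\circ Algo_{i_1}(\mathbf x^n)$ for all $(i_1,\dots,i_T)\in\{1,\dots,L\}^T$.
> - Let $\mathbf x^{n+1}$ be a candidate with the smallest value of $\sigma$.
>
> **Output:** the last iterate, optionally followed by a least squares fit on the support of its $\bar K$ largest entries.

An iteration uses a bounded number of sorts, projections and symmetric eigendecompositions of size at most $N$. The sparsity, the noise level and $K_{\rm BP}(\mathbf A)$ are not inputs.

## IV. Convergence Analysis

We first recall some standard facts.

**Lemma 4.1** ([15]–[17]). *Let $\mathbf\Gamma$ be a $p\times q$ standard Gaussian matrix with $p\ge q$.*

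*(a) If $p-q\ge4$ and $u\ge1$, then $\mathbb P\{s_{\min}(\mathbf\Gamma)\le\frac{p-q+1}{eu\sqrt p}\}\le u^{-(p-q+1)}$.*

*(b) $\mathbb Es_{\min}(\mathbf\Gamma)\ge\sqrt p-\sqrt q$, and $\mathbb E\|\mathbf D\mathbf\Gamma\|\le\|\mathbf D\|_F+\|\mathbf D\|\sqrt q$ for every fixed $\mathbf D$.*

*(c) A function of $\mathbf\Gamma$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$.*

*(d) (Gordon) For compact $V\subset\mathbb R^p$ and independent standard Gaussian $g\in\mathbb R$, $\boldsymbol\xi\in\mathbb R^p$, $\boldsymbol\xi'\in\mathbb R^q$,*
$$\mathbb E\min_{\|\boldsymbol\theta\|_2=1}\max_{\mathbf v\in V}\big(\mathbf v^\top\mathbf\Gamma\boldsymbol\theta+g\|\mathbf v\|_2\big)\ \ge\ \mathbb E\max_{\mathbf v\in V}\big(\langle\boldsymbol\xi,\mathbf v\rangle-\|\mathbf v\|_2\|\boldsymbol\xi'\|_2\big).$$

**Lemma 4.2.** *For each $\beta>0$ there is $t=t(\beta)\in(0,1)$, depending also on $\delta$, such that w.o.p. $\|\mathbf G\|\le3\sqrt N$ and the following hold.*

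*(a) If $|J|\ge d+\beta N$, $\boldsymbol\omega\in\{0,\pm1\}^J$ and $\|\boldsymbol\theta\|_2=1$, then $\operatorname{dist}(\mathbf G_J\boldsymbol\theta,\operatorname{span}\boldsymbol\omega)\ge t\sqrt N$.*

*(b) If $|R|\le d-\beta N$, then all $|R|$ singular values of $\mathbf G_R$ are at least $t\sqrt N$. For every $\boldsymbol\omega\in\{\pm1\}^{\overline R}$, the projection of $\mathbf G_{\overline R}^\top\boldsymbol\omega$ onto $\ker\mathbf G_R$ has norm at least $tN$.*

*Proof.* The norm bound follows from Lemma 4.1(b),(c). In (a), projecting the columns of $\mathbf G_J$ orthogonally to $\boldsymbol\omega$ gives a standard Gaussian matrix with at least $|J|-1$ rows. In (b), the vector $\mathbf G_{\overline R}^\top\boldsymbol\omega\sim\mathcal N(\mathbf 0,|\overline R|\mathbf I)$ is independent of $\mathbf G_R$, and $|\overline R|\ge m$. For small $t$, Lemma 4.1(a) bounds each failure probability by $10^{-N}$. There are at most $4^N$ choices of a set and a sign pattern. ∎

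Fix $a=t(\delta/20)$ and $b=54/(a\delta)$. Part (a) implies that, for every unit $\boldsymbol\theta$ and every $\tau\ge0$,

$$\#\big\{j:\operatorname{dist}\big(|(\mathbf G\boldsymbol\theta)_j|,\{0,\tau\}\big)\ge a\big\}>0.9m, \tag{4}$$

since otherwise the remaining indices would violate it. In particular, $\|\mathbf G\boldsymbol\theta\|_1\ge0.45a\delta N$ and $\|\mathbf G\boldsymbol\theta\|_2^2\ge a^2\delta N/4$. Moreover, w.o.p.,

$$9N/b^2\le K_{\rm BP}(\mathbf A)\le m/3. \tag{5}$$

The lower bound follows from $F_K(\mathbf G\boldsymbol\theta)\le6\sqrt{KN}-0.45a\delta N$. For the upper bound, the null vector supported on the first $m+1$ coordinates has the direction of a standard Gaussian vector. The entries of magnitude above one in such a vector form a fraction $0.317\ldots$ of the entries and carry a fraction $e^{-1/2}>1/2$ of the $\ell_1$ norm, up to arbitrarily small errors w.o.p.

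The next lemma describes the null vectors at which BP is close to failing.

**Lemma 4.3.** *There are $C_0,C_1\ge1$, depending only on $\delta$, with the following property. For all $\beta\in(0,a/(2C_1)]$, $B\ge1$ and $\eta>0$, there is $\gamma_0>0$ such that, w.o.p., every $\mathbf h=\mathbf G\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2=1$ and $F_{K_{\rm BP}}(\mathbf h)\ge-\gamma_0N$ satisfies*

*(i) $\#\{j:|h_j|\le\eta\}\ge d-\eta N$;*

*(ii) $\#\{j:|h_j|\le C_1\beta\}\ge d+2\beta N$;*

*(iii) $\sum_jh_j^2\min(|h_j|,B)\le C_0N$.*

*Proof.* By a union bound, we may fix $K$ in the range (5) and consider only matrices with $F_K\le0$ on the range of $\mathbf G$. Put

$$c_0=\frac{a\delta}{16},\qquad\kappa=\frac{a\delta}{5000},\qquad C_1=\frac{12}{c_0},\qquad C_0=\frac{32}{\kappa a}+72b+1.$$

*Step 1: Almost $d$ entries are tiny.* Let $\eta_1,\eta_2>0$ and $t=t(\eta_1)$. We show that if $\gamma_0<\eta_2t^2/18$, then $R=\{j:|h_j|\le\eta_2\}$ has more than $d-\eta_1N$ elements.

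Suppose it does not. Let $S$ attain $F_K(\mathbf h)$. For $j\notin R$, put $\omega_j=\operatorname{sgn}h_j$ if $j\in S$ and $\omega_j=-\operatorname{sgn}h_j$ otherwise. Lemma 4.2(b) gives a null vector $\mathbf v$ with $\mathbf v_R=\mathbf 0$, $\|\mathbf v\|_2\le3\sqrt N$ and $\langle\boldsymbol\omega,\mathbf v\rangle\ge tN$. Since $(u-\eta_2)_+\le u^2/(4\eta_2)$, for $\mu>0$ we have

$$F_K(\mathbf h+\mu\mathbf v)\ge F_K(\mathbf h)+\mu tN-2\sum_j(\mu|v_j|-\eta_2)_+\ge\Big(-\gamma_0+\mu t-\frac{9\mu^2}{2\eta_2}\Big)N.$$

This is positive at $\mu=t\eta_2/9$, a contradiction. We will take $\eta_1,\eta_2\le\eta$, which proves (i).

*Step 2: Test functions.* For each $w\in\{a/2,\,4\beta/c_0\}$ and each multiple $\tau_0$ of $a/2$ in $[2a,b]$, fix an odd $C^1$ function $f=f_1+f_2$, defined on $u\ge0$ as follows.

- The function $f_1$ vanishes on $[0,w]$ and increases to $1$ on $[w,2w]$, with slope at most $2/w$. It equals $1$ up to $\tau_0-a/2$, then decreases, and vanishes on $[\tau_0,\infty)$.
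- The function $f_2$ is $f_2(u)=\kappa Bv^2/(B+v)$, where $v=(u-4b)_+$.

Thus $f_2(u)\le\kappa u^2$ and $0\le f_2'(u)\le\min(2\kappa u,\kappa B)$. Also, $f_2(u)\ge\kappa u\min(u,B)/8$ for $u\ge8b$.

Let $\tau$ be the $K$th largest magnitude in $\mathbf h=\mathbf G\boldsymbol\theta$. By (4) and (5), at least $m/2$ magnitudes lie in $[a,\tau-a]$, and $2a\le\tau\le b$. Say that $f$ *fits* $\mathbf h$ if $\tau-a/2<\tau_0\le\tau$. For each $w$, some $f$ fits $\mathbf h$, and then $f_1=1$ on $[a,\tau-a]$.

We will prove, for a finite family of approximating vectors, that every fitting $f$ satisfies

$$\sum_j\big[h_jf(h_j)-f'(h_j)\big]\le c_0N. \tag{6}$$

Let $\Lambda\ge1$ bound $|f'|$ for all the test functions. Set $s=c_0/(12\Lambda^2)$ and $\lambda=sc_0/4$. The map $\psi(u)=u-sf(u)$ is an increasing diffeomorphism, and $|\psi(u)|=|u|-s|f(u)|\ge|u|/2$. Define

$$\ell(u)=\tfrac12\big(u^2-\psi(u)^2\big)+\log\psi'(u)\ \ge\ s\big(uf(u)-f'(u)\big)-s^2\big(\tfrac12f(u)^2+f'(u)^2\big).$$

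If $\|\mathbf h\|_2\le3\sqrt N$ and (6) fails, then

$$\sum_j\ell(h_j)\ge(sc_0-6s^2\Lambda^2)N=2\lambda N. \tag{7}$$

*Step 3: A change of measure.* Choose three small constants in the following order.

1. Choose $\beta_*$ so that, for any set $R$, at most $e^{\lambda N/2}$ sets $R'$ satisfy $|R'|=|R|$ and $|R'\setminus R|\le3\beta_*N$.
2. Choose $\gamma_1$ so that $9\sqrt{160\gamma_1/(s\delta)}<t(\beta_*)$, $162B\gamma_1\le1$ and $81\gamma_1^2\le\beta(4\beta/c_0)^2$.
3. Choose $\eta_1\le\min(\beta_*,\beta/2,\eta,(1-\delta)/2)$ so that $(3/\gamma_1)^{\lceil\eta_1N\rceil}\le e^{\lambda N/2}$.

For each $R$ of size $d-\lceil\eta_1N\rceil$, choose a $\gamma_1$-net of the unit sphere of $\ker\mathbf G_R$ with at most $e^{\lambda N/2}$ points. Choose it as a measurable function of $\mathbf G_R$ alone, for instance by carrying a fixed net through a Gram–Schmidt basis. Denote the points by $\boldsymbol\theta_\pi$, where $\pi=(R,i)$.

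Fix a test function $f$ and define

$$\Psi_\pi(\mathbf G)=\mathbf G-sf(\mathbf G\boldsymbol\theta_\pi)\boldsymbol\theta_\pi^\top,$$

with $f$ applied entrywise. This map leaves $\mathbf G_R$, and hence $\boldsymbol\theta_\pi$, unchanged. In every other row it applies $\psi$ to the component along $\boldsymbol\theta_\pi$. It is therefore a bijection. Conditioning on $\mathbf G_R$, changing variables and using $\ell(0)=0$, we get for every event $\mathcal B$

$$\mathbb P\big(\Psi_\pi(\mathcal B)\big)=\mathbb E\Big[\mathbf 1_{\mathcal B}\exp\sum_j\ell\big((\mathbf G\boldsymbol\theta_\pi)_j\big)\Big]. \tag{8}$$

Let $\mathcal B_\pi$ be the set of matrices $\mathbf G$ with the following properties:

- $\|\mathbf G\|\le3\sqrt N$, property (4) holds, Lemma 4.2(a) holds for $\beta_*$, and $F_K\le0$ on the range of $\mathbf G$;
- for $\mathbf h=\mathbf G\boldsymbol\theta_\pi$, we have $F_K(\mathbf h)\ge-10\gamma_1N$, the function $f$ fits $\mathbf h$, and (6) fails.

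Step 4 shows that no matrix lies in more than $e^{\lambda N}$ of the images $\Psi_\pi(\mathcal B_\pi)$. With (7) and (8), this gives

$$\mathbb P\Big(\bigcup_\pi\mathcal B_\pi\Big)\le e^{-2\lambda N}\sum_\pi\mathbb P\big(\Psi_\pi(\mathcal B_\pi)\big)\le e^{-\lambda N}. \tag{9}$$

*Step 4: Counting preimages.* Suppose that $\mathbf G'$ lies in the images indexed by $\pi=(R,i)$ and $\pi'=(R',i')$, with net points $\boldsymbol\theta$ and $\boldsymbol\theta'$. By symmetry, assume

$$F_K(\mathbf G'\boldsymbol\theta')\ge F_K(\mathbf G'\boldsymbol\theta). \tag{10}$$

Replace $\boldsymbol\theta'$ by its negative if needed, so that $\rho=\langle\boldsymbol\theta,\boldsymbol\theta'\rangle\ge0$. Put $\zeta=\|\boldsymbol\theta-\boldsymbol\theta'\|_2$, so that $1-\rho=\zeta^2/2$. Write $\mathbf G'=\Psi_\pi(\mathbf G)$ with $\mathbf G\in\mathcal B_\pi$, and set $\mathbf h=\mathbf G\boldsymbol\theta$ and $\mathbf h'=\mathbf G\boldsymbol\theta'$. Then

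$$p_1:=\|f_1(\mathbf h)\|_1\ge\delta N/4,\qquad p_2:=\|f_2(\mathbf h)\|_1\le9\kappa N.$$

Since $f$ fits $\mathbf h$, the function $f_1$ acts only outside the $K$ largest entries and $f_2$ acts only inside them. Hence

$$F_K(\mathbf G'\boldsymbol\theta)=F_K(\psi(\mathbf h))\ge-10\gamma_1N+s(p_1-p_2). \tag{11}$$

We next bound $F_K$ at $\mathbf G'\boldsymbol\theta'=\mathbf h'-s\rho f(\mathbf h)$. Let

$$E=\{j:|h_j|>4b,\ |h_j'-h_j|\le|h_j|/4\}.$$

Then

$$p_3:=\|f_2(\mathbf h)_{\overline E}\|_1\le16\kappa\|\mathbf h-\mathbf h'\|_2^2\le144\kappa\zeta^2N.$$

The vector $\mathbf v=\mathbf h'-s\rho f_2(\mathbf h)_E$ is obtained by shrinking the entries of $\mathbf h'$ in $E$, and these entries keep magnitude at least $b$. Since $\|\mathbf v\|_2\le3\sqrt N$, at most $9N/b^2\le K$ entries of $\mathbf v$ are that large. Thus $E$ lies among its $K$ largest entries, and

$$F_K(\mathbf v)+s\rho(p_2-p_3)\le F_K(\mathbf h')\le0.$$

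The Lipschitz property of $F_K$ now gives

$$F_K(\mathbf G'\boldsymbol\theta')\le F_K(\mathbf v)+s\rho(p_1+p_3)\le s\rho(p_1-p_2)+2sp_3. \tag{12}$$

Combining (10)–(12),

$$10\gamma_1\ge s\zeta^2\Big(\frac\delta8-\frac{9\kappa}2-288\kappa\Big)\ge\frac{s\delta\zeta^2}{16}.$$

By the choice of $\gamma_1$, it follows that $9\zeta<t(\beta_*)$.

We have $\mathbf h_R=\mathbf 0$, $(\mathbf G'\boldsymbol\theta')_{R'}=\mathbf 0$ and $\|\mathbf G'\|\le4.5\sqrt N$. Therefore

$$\|\mathbf h_{R\cup R'}\|_2\le2\|\psi(\mathbf h)_{R'}\|_2\le2\|\mathbf G'(\boldsymbol\theta-\boldsymbol\theta')\|_2<t(\beta_*)\sqrt N.$$

Lemma 4.2(a) forces $|R\cup R'|<d+\beta_*N$, a conclusion symmetric in $\pi$ and $\pi'$. In particular $|R'\setminus R|\le3\beta_*N$. Given $\pi$, there are at most $e^{\lambda N/2}$ choices of $R'$ and at most $e^{\lambda N/2}$ choices of $i'$. This proves (9).

*Step 5: Conclusion.* Exclude the events in (9) for the finitely many test functions. Take $\eta_2\le\min(\eta,\gamma_1t(\eta_1))$, and take $\gamma_0\le\gamma_1$ small enough for Step 1.

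Let $\mathbf h=\mathbf G\boldsymbol\theta$ satisfy the hypothesis. By Step 1 and Lemma 4.2(b), $\boldsymbol\theta$ is within $\gamma_1$ of $\ker\mathbf G_R$ for some $R$ of size $d-\lceil\eta_1N\rceil$. It is then within $3\gamma_1$ of a net point $\boldsymbol\theta_\pi$. For $\tilde{\mathbf h}=\mathbf G\boldsymbol\theta_\pi$ we have

$$\|\mathbf h-\tilde{\mathbf h}\|_2\le9\gamma_1\sqrt N,\qquad F_K(\tilde{\mathbf h})\ge-10\gamma_1N.$$

So (6) holds for $\tilde{\mathbf h}$ and every fitting $f$. Since $\sum_j\tilde h_jf_1(\tilde h_j)\ge am/2\ge4c_0N$ and $\sum_jf_2'(\tilde h_j)\le6\kappa N\le c_0N$, we obtain

$$2c_0N+\frac\kappa8\sum_{|\tilde h_j|\ge8b}\tilde h_j^2\min(|\tilde h_j|,B)\le\frac2w\,\#\{j:w\le|\tilde h_j|\le2w\}. \tag{13}$$

First take $w=4\beta/c_0$. By (13), at least $4\beta N$ magnitudes of $\tilde{\mathbf h}$ lie in $[w,2w]$. At least $d-\beta N$ other entries vanish. At most $\beta N$ entries of $\mathbf h-\tilde{\mathbf h}$ exceed $w$ in magnitude, and $3w=C_1\beta$. This proves (ii).

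Next take $w=a/2$. Then (13) gives $\sum_j\tilde h_j^2\min(|\tilde h_j|,B)\le(C_0-1)N$. The function $u^2\min(|u|,B)$ has slope at most $3B|u|$ in magnitude, so replacing $\tilde{\mathbf h}$ by $\mathbf h$ changes the sum by at most $162B\gamma_1N\le N$. This proves (iii). ∎

**Lemma 4.4.** *Let $0<\beta\le\delta/4$ and let $r\ge(36/\beta)^2$ be a fixed integer. W.o.p., for all $R\subset J$ with $|R|=d$ and $|J|=d+\lceil\beta N\rceil$, the form $\beta^{-1}\|\mathbf v_R\|_2^2+\|\mathbf v_{J\setminus R}\|_2^2$ on $\ker\mathbf A$ has at most $r$ eigenvalues below $\beta/144$.*

*Proof.* Fix $R$ and $J$. Let $\mathbf D$ be diagonal on $J$, with entries $\beta^{-1/2}$ on $R$ and $1$ elsewhere. Apply Lemma 4.1(d) to $V=\{\mathbf D\mathbf u:\|\mathbf u\|_2\le1\}$. Testing $\mathbf v=\mathbf 0$ and $\mathbf v=\boldsymbol\xi/\|\mathbf D^{-1}\boldsymbol\xi\|_2$ gives

$$\mathbb Es_{\min}(\mathbf D\mathbf G_J)\ge\mathbb E\frac{\big(\|\boldsymbol\xi\|_2^2-\|\boldsymbol\xi'\|_2^2\big)_+}{2\|\mathbf D^{-1}\boldsymbol\xi\|_2}-\beta^{-1/2}\ge(1-o(1))\frac{\beta N}{2\sqrt{2\beta N}}\ge\frac{\sqrt{\beta N}}3,$$

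where we used the law of large numbers and Fatou's lemma.

Let $Z=r^{-1/2}\min_{\mathbf U}\|\mathbf D\mathbf G_J\mathbf U\|_F$, with the minimum over $d\times r$ matrices having orthonormal columns. Then $Z$ lies between the smallest and the $r$th smallest singular values of $\mathbf D\mathbf G_J$. It is also $(\beta r)^{-1/2}$-Lipschitz in $\mathbf G$. By Lemma 4.1(c), $Z\ge\sqrt{\beta N}/4$ except with probability $e^{-4.5N}$.

Take a union bound over at most $3^N$ pairs $(R,J)$. Since $\|\mathbf G\|\le3\sqrt N$, each form is at least $\beta\|\mathbf v\|_2^2/144$ on a subspace of $\ker\mathbf A$ of codimension less than $r$. ∎

**Lemma 4.5.** *The parameters $M,\beta_k,r$ can be chosen, depending only on $\delta$, so that the following holds w.o.p. for every sufficiently small fixed $\gamma>0$. Let $K'=K_{\rm BP}(\mathbf A)+\lfloor\gamma^2N\rfloor$. Whenever $\mathbf h=\mathbf x-\mathbf z$ is a nonzero null vector and $\sigma_{K'}(\mathbf x)\le\gamma\|\mathbf h\|_2$, some direction $\boldsymbol\phi$ computed from $\mathbf z$ satisfies $|\langle\boldsymbol\phi,\mathbf h\rangle|\ge\gamma\|\mathbf h\|_2$.*

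*Proof.* Set

$$c_1=\frac{a^2\delta}{1600},\quad c_2=\frac{c_1}{12C_1},\quad M=\Big\lceil\frac{8C_0}{c_1c_2}\Big\rceil,\quad\beta_k=\frac{2^{-k}a}{2C_1},\quad b_k=\frac{c_2}{\beta_k},\quad r=\Big\lceil\frac{36^2}{\beta_M^2}\Big\rceil.$$

Choose $B\ge\max(1,b_M)$ and then $\eta>0$ so that

$$5\eta B+C_0/B\le c_1\beta_M^2/2. \tag{14}$$

Let $\gamma_0$ be valid in Lemma 4.3 for these $B,\eta$ and every $\beta_k$. We require $15\gamma\le\gamma_0$, $27\gamma\le a\eta$, $\gamma<(2r)^{-1/2}$ and $\gamma^2\le\delta/40$. By (5), the last condition gives $K'\le\bar K$.

Rescale $\mathbf x$ and $\mathbf z$ so that $\mathbf h=\mathbf G\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2=1$. This does not change the directions. Suppose that no sign direction works. We show that a spectral direction does.

Let $S$ index the $K'$ largest entries of $\mathbf x$, so that $\|\mathbf x_{\overline S}\|_1\le3\gamma N$. For each $J\in\{\emptyset,R,J_1,\dots,J_M\}$, we have $|\sum_{j\notin J}\operatorname{sgn}(z_j)h_j|\le3\gamma N$. Using $-\operatorname{sgn}(z_j)h_j\ge|h_j|-2|x_j|$ on $\overline S$, we get

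$$\|\mathbf h_{S\setminus J}\|_1-\|\mathbf h_{\overline S\setminus J}\|_1\ge-9\gamma N. \tag{15}$$

Any $\lfloor\gamma^2N\rfloor$ entries of $\mathbf h$ have $\ell_1$ norm at most $3\gamma N$. Hence, for every $S'$ of size $K'$,

$$\|\mathbf h_{S'}\|_1-\|\mathbf h_{\overline{S'}}\|_1\le F_{K_{\rm BP}}(\mathbf h)+6\gamma N\le6\gamma N. \tag{16}$$

Taking $J=\emptyset$ and $S'=S$ gives $F_{K_{\rm BP}}(\mathbf h)\ge-15\gamma N$. Thus Lemma 4.3 applies to $\mathbf h$.

Few small entries of $\mathbf h$ lie in $S$. Indeed, suppose $q$ indices in $S$ have $|h_j|\le a/2$. By (4), at least $m/2\ge q$ indices outside $S$ have $|h_j|\ge a$. Exchanging $q$ such pairs increases the left side of (16) by at least $qa$. Therefore $q\le15\gamma N/a\le\eta N$.

Subtracting (15) from (16) with $S'=S$ gives $\|\mathbf h_{J\cap S}\|_1\le\|\mathbf h_{J\setminus S}\|_1+15\gamma N$. Since $J$ indexes the smallest entries of $\mathbf z$, any $I\subset\overline S$ with $|I|=|J|$ satisfies

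$$\|\mathbf h_J\|_1\le2\|\mathbf z_J\|_1+21\gamma N\le2\|\mathbf z_I\|_1+21\gamma N\le2\|\mathbf h_I\|_1+27\gamma N.$$

For $J=R$ or $J=J_k$, let $I$ index the $|J|$ smallest entries of $\mathbf h$ in $\overline S$. By (i), (ii) and the bound on $q$, at least $d-2\eta N$ of them have magnitude at most $\eta$, and all have magnitude at most $C_1\beta_k\le1/2$. So $\|\mathbf h_I\|_1\le2\eta N+C_1\beta_k(|J|-d)$. It follows that

$$\|\mathbf h_R\|_1\le5\eta N,\qquad\|\mathbf h_{J_k}\|_1\le3C_1\beta_k^2N\quad(1\le k\le M). \tag{17}$$

We convert these into $\ell_2$ bounds. Let $\mathcal E(u)=\sum_{|h_j|>u}h_j^2$. The numbers $b_k$ double with $k$, so (iii) gives

$$\sum_{k=1}^Mb_k\mathcal E(b_k)\le2\sum_jh_j^2\min(|h_j|,b_M)\le2C_0N.$$

By the choice of $M$, some $k$ has $\mathcal E(b_k)\le c_1\beta_kN/4$. For this $k$, (14), (17) and (iii) yield

$$\|\mathbf h_{J_k}\|_2^2\le b_k\|\mathbf h_{J_k}\|_1+\mathcal E(b_k)\le\frac{c_1\beta_kN}2,\qquad\|\mathbf h_R\|_2^2\le B\|\mathbf h_R\|_1+\mathcal E(B)\le\frac{c_1\beta_k^2N}2.$$

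The form (3) at $\mathbf h$ is therefore at most $c_1\beta_kN\le\beta_k\|\mathbf h\|_2^2/400$. By Lemma 4.4, at least half of $\|\mathbf h\|_2^2$ lies in the span of the $r$ lowest eigenvectors. One of them satisfies $|\langle\boldsymbol\phi,\mathbf h\rangle|\ge(2r)^{-1/2}\|\mathbf h\|_2>\gamma\|\mathbf h\|_2$. ∎

We can now prove the main result.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there are constants $\varepsilon,c,C>0$ and parameters for Table 1 with the following property. Let $N$ be sufficiently large, let $m=\lfloor\delta N\rfloor$, and let $\mathbf A\in\mathbb R^{m\times N}$ have i.i.d. $\mathcal N(0,1/m)$ entries. Put $K'=K_{\rm BP}(\mathbf A)+\lfloor\varepsilon N\rfloor$. With probability at least $1-e^{-cN}$, for all $\mathbf x\in\mathbb R^N$, $\mathbf e\in\mathbb R^m$ and $n\ge0$, the iterates computed from $\mathbf y=\mathbf A\mathbf x+\mathbf e$ satisfy*

$$\|\mathbf x^n-\mathbf x\|_2\le2^{-n}\|\mathbf x\|_2+C\big(\sigma_{K'}(\mathbf x)+\|\mathbf e\|_2\big). \tag{18}$$

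*Proof.* Put $a_1=a\sqrt\delta/15$. Take $\gamma\le a_1/2$ as in Lemma 4.5, and set $\varepsilon=\gamma^2$.

Let $\bar{\mathbf x}=\mathbf x+\mathbf A^\dagger\mathbf e$ and $\nu=\sigma_{K'}(\bar{\mathbf x})$. Every candidate $\mathbf z$ satisfies $\mathbf A\mathbf z=\mathbf y$, so $\mathbf h=\bar{\mathbf x}-\mathbf z$ is a null vector. The supports of $H_{\bar K}(\mathbf z)$ and $H_{K'}(\bar{\mathbf x})$ cover at most $0.8m$ indices. By (4), the part of $\mathbf h$ outside them has norm at least $a_1\|\mathbf h\|_2$. Together with the triangle inequality, this gives

$$a_1\|\mathbf h\|_2-\nu\le\sigma(\mathbf z)\le\|\mathbf h\|_2+\nu. \tag{19}$$

Suppose $\|\mathbf h\|_2>\nu/\gamma$. By (19), the step $\mu=\gamma\sigma(\mathbf z)$ lies between $a_1\gamma\|\mathbf h\|_2/2$ and $3\gamma\|\mathbf h\|_2/2$. By Lemma 4.5, some participant satisfies

$$\|\bar{\mathbf x}-Algo_i(\mathbf z)\|_2^2\le\|\mathbf h\|_2^2-\mu(2\gamma\|\mathbf h\|_2-\mu)\le\alpha^2\|\mathbf h\|_2^2,\qquad\alpha^2=1-a_1\gamma^2/4.$$

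Choose $T$ with $\alpha^T\le a_1/2$. Starting at $\mathbf x^n$, follow a contracting participant while the error exceeds $\nu/\gamma$, and use the identity afterwards. This produces a candidate with error at most $\max(\alpha^T\|\bar{\mathbf x}-\mathbf x^n\|_2,\nu/\gamma)$. Applying (19) to that candidate and to the selected one gives

$$\|\bar{\mathbf x}-\mathbf x^{n+1}\|_2\le\tfrac12\|\bar{\mathbf x}-\mathbf x^n\|_2+\frac{2+\gamma^{-1}}{a_1}\,\nu.$$

Finally, $\bar{\mathbf x}-\mathbf x^0=\mathbf\Pi\mathbf x$ and $\nu\le\sigma_{K'}(\mathbf x)+\|\mathbf A^\dagger\|\|\mathbf e\|_2$. By Lemma 4.1(a), $\|\mathbf A^\dagger\|$ is bounded w.o.p. by a constant depending on $\delta$. Iterating proves (18). ∎

**Corollary 4.1.** *On the event of Theorem 4.1, let $\mathbf e=\mathbf 0$ and let $\mathbf x\ne\mathbf 0$ be $K'$-sparse, with least nonzero magnitude $x_{\min}$. After $n>\log_2(2\|\mathbf x\|_2/x_{\min})$ iterations, the final least squares fit returns $\mathbf x$ exactly.*

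*Proof.* The error is below $x_{\min}/2$, so the $\bar K$ largest entries of $\mathbf x^n$ include the support of $\mathbf x$. By (4), the corresponding columns of $\mathbf A$ are linearly independent. ∎

**Remark 4.1.** Exact eigendecomposition is not needed. The last step of Lemma 4.5 remains valid if the form (3) is perturbed by at most $\beta_M/2000$ in spectral norm.

## V. An Explicit Gain Near Full Sampling

The fraction of errors that $\ell_1$ decoding of Gaussian codes can correct is at most $0.239\ldots$ [18]. For $\delta$ close to one, the same fusion rule with different directions passes this limit by an explicit amount.

Fix a small $\eta>0$ with $1/\eta$ an integer. For each $\lambda$ in a finite grid, put $\mathbf u=\lambda\sqrt N\,\mathbf z/\sigma(\mathbf z)$. If $\sigma(\mathbf z)=0$, no move is made. Let $\mathbf W$ be diagonal, with entries $u_j^2/(1+u_j^2)$ rounded up to multiples of $\eta$. The directions are

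- the vector $N^{-1/2}\,\mathbf\Pi\big(u_j/(1+u_j^2)\big)_{j\le N}$;
- orthonormal eigenvectors for the $r$ largest eigenvalues of $\mathbf v^\top\mathbf W\mathbf v$ on $\ker\mathbf A$.

**Theorem 5.1.** *There is $\delta_0<1$ such that the following holds for every fixed $\delta\in[\delta_0,1)$ and Gaussian $\mathbf A$ as in Theorem 4.1. With the directions above and parameters depending only on $\delta$, w.o.p. the bound (18) holds for all $\mathbf x,\mathbf e,n$ with $K'=\lfloor0.26N\rfloor$, while $K_{\rm BP}(\mathbf A)\le0.24N$.*

*Proof.* Let $g\sim\mathcal N(0,1)$. The event $|g|>\sqrt{2\ln2}$ has probability $0.239\ldots$ and carries half of $\mathbb E|g|$. The bound on $K_{\rm BP}$ follows as in (5).

For $\delta_0$ close to one, $K'\le\bar K$. By the proof of Theorem 4.1, it suffices to establish the conclusion of Lemma 4.5 for this $K'$. Below, $O(\cdot)$ hides absolute constants.

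Put $\tau=9/8$, for which $\mathbb E\min(g^2,\tau^2)>0.592$. Choose $\delta_0$ so that $d\le\eta^2N$ and $(3/\eta)^d\le e^{\eta^2N/2}$. Then w.o.p. the singular values of $\mathbf G$ lie in $(1\pm2\eta)\sqrt N$. Hoeffding's inequality on an $\eta$-net gives, w.o.p.,

$$\sum_j\min(h_j^2,\tau^2)\ge(0.592-O(\eta))N$$

for all $\mathbf h=\mathbf G\boldsymbol\theta$ with unit $\boldsymbol\theta$. Since $0.26(1+\tau^2)<0.590$, every set $S$ with $|S|\le0.26N$ satisfies

$$\sum_{j\notin S}(1+h_j^2)\ge(1.002-O(\eta))N. \tag{20}$$

Next, apply the argument of Lemma 4.4 to $r^{-1/2}\max_{\mathbf U}\|\mathbf W^{1/2}\mathbf G\mathbf U\|_F$. Its mean is at most $\sqrt{\operatorname{tr}\mathbf W}+\sqrt d$, by Lemma 4.1(b). Take $r$ large enough for a union bound over the $(1+1/\eta)^N$ possible matrices $\mathbf W$. Then, w.o.p., each form $\mathbf v^\top\mathbf W\mathbf v$ on $\ker\mathbf A$ has at most $r$ eigenvalues above $\operatorname{tr}\mathbf W/N+O(\eta)$.

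Let $\gamma\le\min(a_1/2,\eta/r)$. Suppose that $\mathbf h=\mathbf x-\mathbf z=\mathbf G\boldsymbol\theta$, with unit $\boldsymbol\theta$, satisfies $\sigma_{K'}(\mathbf x)\le\gamma\|\mathbf h\|_2$ and that no direction works. Let $S$ index the $K'$ largest entries of $\mathbf x$.

By (19), $\sigma(\mathbf z)/\sqrt N$ lies in a fixed compact subset of $(0,\infty)$. A fine enough grid therefore contains a $\lambda$ for which $\mathbf u=\rho\mathbf z$ with $|\rho-1|\le\eta$. For this $\lambda$,

$$\|(\mathbf u+\mathbf h)_{\overline S}\|_2^2=O(\eta)N,\qquad\sum_j\frac{u_jh_j}{1+u_j^2}=O(\eta)N,\qquad\mathbf h^\top\mathbf W\mathbf h\le\sum_j\frac{u_j^2}{1+u_j^2}+O(\eta)N.$$

We now argue as in Cantelli's inequality. The identity $(1+u^2)(1+h^2)=(1-uh)^2+(u+h)^2$ gives

$$\sum_{j\notin S}(1+h_j^2)\le\sum_j\frac{(1-u_jh_j)^2}{1+u_j^2}+\|(\mathbf u+\mathbf h)_{\overline S}\|_2^2\le(1+O(\eta))N.$$

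For small $\eta$, this contradicts (20). ∎

## VI. Conclusion

For Gaussian matrices at any fixed undersampling ratio, the strong threshold of BP is not the limit of uniform recovery in polynomial time. A fusion of boundedly many sign-based and spectral participants exceeds it by a positive fraction of the signal length, and is stable under noise and imperfect sparsity.

The result is asymptotic. In the general case, the proof gives a very small gain and a very large, though constant, number of candidates per iteration, so we make no claim of practical efficiency. The best achievable gain and the extension to non-Gaussian matrices remain open.
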